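# A SHORT PROOF OF QUADRATIC CONVERGENCE FOR THE GENERALIZED FOLEY-SAMMON DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Foley-Sammon transform maximizes a ratio of two traces, and is usually computed by solving a sequence of symmetric eigenvalue problems. Zhang, Liao and Ng proved that, under an eigenvalue gap condition, this iteration is locally quadratically convergent, even if the eigenvalue problems are solved inexactly in either of two senses. We derive their theorem from one elementary trace inequality, without derivatives or perturbation theorems for invariant subspaces. The proof gives explicit constants and applies to every starting point. A short supplement removes the gap condition. We also give a direct proof of their reduction of the undersampled problem.

**Key words.** Linear discriminant analysis, Foley-Sammon transform, trace ratio, inexact computation, global convergence, quadratic convergence

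**AMS subject classifications.** 65F15, 62H30, 15A18, 90C32

## 1. Introduction.

**1.1. Background.** Linear discriminant analysis seeks a low-dimensional projection of labelled data in which the classes are compact and far apart. The generalized Foley-Sammon transform (GFST) [6, 7, 16] expresses this aim as

$$\psi^*=\max_{V\in St(l,m)}\psi(V),\qquad \psi(V)=\frac{\operatorname{tr}(V^TBV)}{\operatorname{tr}(V^TWV)},\tag{1.1}$$

where $St(l,m)=\{V\in\mathbb R^{m\times l}: V^TV=I_l\}$. The matrices $B$ and $W$ measure the scatter between and within the classes. Both are symmetric, $B$ is positive semi-definite, and $W$ is positive definite. We exclude the trivial cases $l=m$ and $B=0$, in which $\psi$ is constant. Write

$$E_t=B-tW,\qquad E^*=E_{\psi^*}.$$

The standard solver is the following iteration of Wang et al. [16], an instance of Dinkelbach's method [4].

> **Algorithm 1.** Choose $V_0\in St(l,m)$. For $k=0,1,\dots$, let the columns of $V_{k+1}$ be orthonormal eigenvectors of $E_{\psi(V_k)}$ for its $l$ largest eigenvalues.

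Zhang, Liao and Ng [17] determined its rate of convergence under the gap condition

$$\delta:=\lambda_l(E^*)-\lambda_{l+1}(E^*)>0,\tag{1.2}$$

where eigenvalues are numbered in decreasing order. They allow the computed matrix $\bar V_{k+1}\in St(l,m)$ to differ from the result $V_{k+1}$ of an exact step from $\bar V_k$, subject to either

$$\operatorname{dist}(\bar V_{k+1},V_{k+1})\le\eta\,\big|\operatorname{tr}(\bar V_{k+1}^TE_{\psi(\bar V_k)}\bar V_{k+1})\big|,\qquad k=0,1,\dots,\tag{1.3}$$

or

$$\operatorname{dist}(\bar V_{k+1},V_{k+1})\le\eta\,\big|\psi(\bar V_{k+1})-\psi(\bar V_k)\big|,\qquad k=0,1,\dots.\tag{1.4}$$

Here $\operatorname{dist}(U,V)=\|UU^T-VV^T\|_2$ is the distance between the column spaces.

The proof in [17] finds the critical points of $\psi$ on the Stiefel manifold and estimates $\psi$ to second order near them. It then invokes a perturbation theorem to produce a nearby invariant subspace, and shows that this subspace is the dominant one. A further expansion and an induction in a small neighborhood handle the errors.

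Other approaches are known for the exact iteration. Ngo, Bellalij and Saad [12] interpret it as Newton's method for $t\mapsto\sum_{i\le l}\lambda_i(E_t)$. This gives the rate of the objective values once eigenvalue perturbation theory has supplied the smoothness of that function; the subspaces and the errors need further arguments. Cai et al. [3] obtain the rate of the subspaces from a general theory of self-consistent field iterations. Further rate results appear in [1, 8], of which we have consulted only the abstracts. Without (1.2), superlinear convergence is proved in [18].

**1.2. Main contributions.** We give a short proof of the following result.

**THEOREM 1.1.** *Suppose (1.2) holds, and let $V^*$ solve (1.1). There are constants $\eta_0,C>0$ with the following property. If $0\le\eta<\eta_0$ and $\{\bar V_k\}\subset St(l,m)$ satisfies (1.3) or (1.4), then*

$$\epsilon_k=\operatorname{dist}(\bar V_k,V^*)\qquad\text{and}\qquad e_k=\psi^*-\psi(\bar V_k)$$

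*tend to zero, and*

$$\epsilon_{k+1}\le C\epsilon_k^2,\qquad e_{k+1}\le Ce_k^2,\qquad k=0,1,\dots.$$

This contains the main convergence theorem of [17] (Theorem 5.4 and Corollary 5.5 there), which also requires $\bar V_0$ to be close to $V^*$. The proof needs only the spectral theorem and elementary norm inequalities. It shows that $\epsilon_{k+1}=O(e_k)$ and $e_k=O(\epsilon_k^2)$, and these two estimates come from the two sides of a single inequality, Lemma 2.1. We also recover the linear bound [17, Theorem 5.1] and the reduced model [17, Theorem 4.2], and we show that the convergence remains quadratic without (1.2).

Several ingredients are known, although we prove all that we use. Lemma 2.1 is a quantitative form of Fan's maximum principle [5], and its lower bound is due to Kovač-Striko and Veselić [9]; see also [10, 15]. The comparison (5.3) is classical for Dinkelbach's method [13] and is used in [17] for the linear rate. Deducing the stability of a maximizer from quadratic growth is a standard device [2], which underlies the variational $\sin\Theta$ theorem of Vu and Lei [15].

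Our contribution is to combine these ingredients with the observation that (1.3) and (1.4) force the *computed* objective values to increase. This replaces the whole local analysis.

**1.3. Paper organization.** Section 2 proves the trace inequality, and Section 3 applies it to the solutions of (1.1). Section 4 treats the undersampled problem. Section 5 contains the convergence analysis, and Section 6 concludes. Sections 4 and 5.3 are not needed for Theorem 1.1.

## 2. Preliminaries.

Let $\mathcal P=\{VV^T:V\in St(l,m)\}$ be the compact set of orthogonal projectors of rank $l$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ denotes the Frobenius norm. For $P,Q\in\mathcal P$ we have

$$\tfrac12\|P-Q\|^2=l-\langle P,Q\rangle,\qquad \|P-Q\|_2\le\|P-Q\|\le\sqrt{2l}\,\|P-Q\|_2,\tag{2.1}$$

the last inequality because $\operatorname{rank}(P-Q)\le 2l$.

Let $H$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and corresponding orthonormal eigenvectors $u_1,\dots,u_m$. For any such choice of eigenvectors, we call $\Pi=\sum_{i\le l}u_iu_i^T$ a *dominant projector* of $H$.

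**LEMMA 2.1.** *For every dominant projector $\Pi$ of $H$ and every $P\in\mathcal P$,*

$$(\lambda_l-\lambda_{l+1})\|P-\Pi\|^2\le2\langle H,\Pi-P\rangle\le(\lambda_1-\lambda_m)\|P-\Pi\|^2.\tag{2.2}$$

*In particular, $\Pi$ maximizes $\langle H,\cdot\rangle$ on $\mathcal P$.*

*Proof.* The numbers $p_i=u_i^TPu_i$ lie in $[0,1]$ and sum to $l$. By (2.1),

$$s:=\tfrac12\|P-\Pi\|^2=\sum_{i\le l}(1-p_i)=\sum_{i>l}p_i.$$

In the identity

$$\langle H,\Pi-P\rangle=\sum_{i\le l}\lambda_i(1-p_i)-\sum_{i>l}\lambda_ip_i,$$

the first sum therefore lies in $[\lambda_ls,\lambda_1s]$ and the second in $[\lambda_ms,\lambda_{l+1}s]$. $\square$

For use in Sections 4 and 5.3, we subtract $\lambda_ls$ from both sums and obtain an expression with nonnegative terms:

$$\langle H,\Pi-P\rangle=\sum_{i\le l}(\lambda_i-\lambda_l)(1-p_i)+\sum_{i>l}(\lambda_l-\lambda_i)p_i.\tag{2.3}$$

## 3. Characterization of the global solution.

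The objective depends only on $P=VV^T$, so we write

$$w(P)=\langle W,P\rangle,\qquad \psi(P)=\langle B,P\rangle/w(P).$$

Let $\omega$ and $\tau$ be the sums of the $l$ smallest and the $l$ largest eigenvalues of $W$. Lemma 2.1, applied to $\pm W$, gives $0<\omega\le w(P)\le\tau$. By the definitions,

$$\langle E_t,P\rangle=w(P)\,(\psi(P)-t).\tag{3.1}$$

Let $\mathcal P^*$ be the nonempty compact set of maximizers of $\psi$ on $\mathcal P$, and put

$$e(P)=\psi^*-\psi(P),\qquad d(P)=\min_{P^*\in\mathcal P^*}\|P-P^*\|,\qquad \Delta=\lambda_1(E^*)-\lambda_m(E^*).$$

**LEMMA 3.1.** *Every dominant projector $\Pi$ of $E^*$ lies in $\mathcal P^*$ and satisfies*

$$\langle E^*,\Pi-P\rangle=w(P)e(P),\qquad P\in\mathcal P.\tag{3.2}$$

*If (1.2) holds, then $\mathcal P^*=\{\Pi\}$ and*

$$\delta\,d(P)^2\le2w(P)e(P)\le\Delta\,d(P)^2,\qquad P\in\mathcal P.\tag{3.3}$$

*Proof.* By (3.1), $\langle E^*,P\rangle=-w(P)e(P)$. This function has maximum zero, attained exactly on $\mathcal P^*$. By Lemma 2.1, $\Pi$ attains the maximum, which proves the first assertion. Now insert (3.2) into (2.2). If $\delta>0$, the lower bound shows that $e(P)=0$ only for $P=\Pi$. Thus $d(P)=\|P-\Pi\|$, and (2.2) becomes (3.3). $\square$

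## 4. The reduced model for the undersampled problem.

Let the columns $a_1,\dots,a_n$ of $A\in\mathbb R^{N\times n}$ be divided into $c$ nonempty classes, with index sets $J_1,\dots,J_c$. Denote the class means by $\bar a_j$ and the overall mean by $\bar a$. The scatter matrices are

$$S_w=\frac1n\sum_{j=1}^c\sum_{i\in J_j}(a_i-\bar a_j)(a_i-\bar a_j)^T,\qquad S_b=\frac1n\sum_{j=1}^c|J_j|(\bar a_j-\bar a)(\bar a_j-\bar a)^T.$$

For $\mu>0$, the regularized GFST is (1.1) with $(B,W)=(S_b,\,S_w+\mu I_N)$. Given an orthonormal basis $Z\in\mathbb R^{N\times n}$ of $\operatorname{range}(A)$, the reduced model is (1.1) with $(B,W)=(Z^TS_bZ,\,Z^TS_wZ+\mu I_n)$.

**THEOREM 4.1** ([17, Theorem 4.2]). *If $\operatorname{rank}(A)=n$ and $l\le c-1$, the two problems have the same optimal value. If $U$ solves the reduced model, then $ZU$ solves the regularized GFST. If $G$ solves the regularized GFST, then $Z^TG$ solves the reduced model.*

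*Proof.* The reduced objective at $U$ equals the full objective at $ZU$. It therefore suffices to show that every solution $G$ of the full problem has its columns in $\operatorname{range}(A)$, so that $G=Z(Z^TG)$.

Let $\psi^*$ and $E^*$ refer to the full problem, and set $H=S_b-\psi^*S_w=E^*+\mu\psi^*I_N$. Consider the vectors $x\in\operatorname{range}(A)$ for which the entries of $A^Tx$ are constant on each class and sum to zero. They form a subspace of dimension $c-1$, since $A^T$ maps $\operatorname{range}(A)$ bijectively onto $\mathbb R^n$. For nonzero $x$ in this subspace, $x^TS_wx=0$ and $x^TS_bx=\|A^Tx\|_2^2/n>0$. Hence $H$ has at least $c-1$ positive eigenvalues, and $\lambda_l(H)>0$.

Let $P=GG^T$, and let $\Pi$ be a dominant projector of $H$, and thus of $E^*$. Since $\operatorname{tr}(\Pi-P)=0$, (3.2) gives $\langle H,\Pi-P\rangle=0$. By (2.3), $\|Pu_i\|_2^2=p_i=0$ whenever $\lambda_i(H)=0$. Consequently $\operatorname{range}(G)\subseteq\operatorname{range}(H)\subseteq\operatorname{range}(A)$. $\square$

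## 5. Convergence analysis.

We treat exact and inexact computation together. Throughout this section, $\{P_k\}\subset\mathcal P$ is any sequence such that

$$\|P_{k+1}-Q_k\|\le\rho\,|\psi_{k+1}-\psi_k|,\qquad k=0,1,\dots,\tag{5.1}$$

where $\psi_k=\psi(P_k)$, $Q_k$ is a dominant projector of $E_{\psi_k}$, and $\rho\ge0$. Algorithm 1 is the case $\rho=0$. We write $e_k=e(P_k)$ and $d_k=d(P_k)$, and set

$$\gamma=\omega/\tau,\qquad M=\|B\|+\psi^*\|W\|,\qquad \theta=\rho M/\omega.$$

Since $0\le\psi_k\le\psi^*$, we have $\|E_{\psi_k}\|\le M$ for all $k$.

**5.1. Global and linear convergence.** The first result does not need (1.2). For $\rho=0$ it is [17, Theorem 5.1].

**THEOREM 5.1.** *If $\theta<1$, then $\psi_k$ is nondecreasing and converges to $\psi^*$, with*

$$e_{k+1}\le\Big(1-\frac{\gamma}{1+\theta}\Big)e_k.\tag{5.2}$$

*Proof.* For any $P^*\in\mathcal P^*$, Lemma 2.1 gives $\langle E_{\psi_k},Q_k\rangle\ge\langle E_{\psi_k},P^*\rangle$. By (3.1), this reads

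$$w(Q_k)\,(\psi(Q_k)-\psi_k)\ge w(P^*)\,e_k.\tag{5.3}$$

Put $h=\psi_{k+1}-\psi_k$. Since $\langle E_{\psi_{k+1}},P_{k+1}\rangle=0$, relations (3.1) and (5.1) give

$$w(Q_k)\,(\psi(Q_k)-\psi_{k+1})=\langle E_{\psi_{k+1}},Q_k-P_{k+1}\rangle\le M\rho|h|.$$

Dividing both inequalities by $w(Q_k)$, we obtain

$$0\le\gamma e_k\le\psi(Q_k)-\psi_k\le h+\theta|h|.$$

As $\theta<1$, this forces $h\ge0$. Hence $e_k-e_{k+1}=h\ge\gamma e_k/(1+\theta)$. $\square$

**5.2. Quadratic convergence.** The same comparison (5.3) also yields the quadratic rate.

**THEOREM 5.2.** *Suppose $\theta<1$ and (1.2) holds. Let $K_1=\rho+2\|W\|/\delta$ and $K_2=\Delta/(2\omega)$. Then, for all $k\ge0$,*

$$d_{k+1}\le K_1e_k,\qquad e_k\le K_2d_k^2.\tag{5.4}$$

*Consequently $d_k\to0$, and*

$$d_{k+1}\le K_1K_2\,d_k^2,\qquad e_{k+1}\le K_1^2K_2\,e_k^2.\tag{5.5}$$

*Proof.* The second inequality in (5.4) follows from the upper bound in (3.3).

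For the first, take $P^*\in\mathcal P^*$ with $\|Q_k-P^*\|=d(Q_k)$. Since $\psi(Q_k)-\psi_k=e_k-e(Q_k)$, inequality (5.3) says that $w(Q_k)e(Q_k)\le e_k\langle W,Q_k-P^*\rangle$. By the lower bound in (3.3),

$$\delta\,d(Q_k)^2\le2w(Q_k)e(Q_k)\le2e_k\|W\|\,d(Q_k).$$

Thus $d(Q_k)\le2\|W\|e_k/\delta$. Theorem 5.1 gives $0\le\psi_{k+1}-\psi_k\le e_k$, so by (5.1),

$$d_{k+1}\le d(Q_k)+\|P_{k+1}-Q_k\|\le K_1e_k.$$

This proves (5.4). Since $e_k\to0$, also $d_k\to0$. Composing the two inequalities of (5.4) in either order gives (5.5). $\square$

*Proof of Theorem 1.1.* Set $P_k=\bar V_k\bar V_k^T$ and $Q_k=V_{k+1}V_{k+1}^T$. By (3.1), the trace in (1.3) equals $w(P_{k+1})(\psi_{k+1}-\psi_k)$. In view of (2.1), each of (1.3) and (1.4) therefore implies (5.1) with $\rho=\sqrt{2l}\,\max\{1,\tau\}\,\eta$. Choose

$$\eta_0=\frac{\omega}{\sqrt{2l}\,\max\{1,\tau\}\,M}.$$

For $\eta<\eta_0$ we have $\theta<1$ and $K_1\le K:=\omega/M+2\|W\|/\delta$. Lemma 3.1 gives $\mathcal P^*=\{V^*(V^*)^T\}$, so $\epsilon_k\le d_k\le\sqrt{2l}\,\epsilon_k$. Theorems 5.1 and 5.2 now give the result with $C=KK_2\max\{2l,K\}$. $\square$

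**5.3. Convergence without the gap condition.** The proof of Theorem 5.2 used (1.2) only through (3.3). We now prove (3.3) in general, recalling that $d$ is the distance to the whole solution set. A related local error bound, for quadratic problems with orthogonality constraints, is due to Liu, Wu and So [11].

If $E^*$ is a multiple of the identity, then every $P\in\mathcal P$ is a solution by (3.2). Otherwise, write $\lambda_i=\lambda_i(E^*)$ and let

$$\delta_0=\min\{|\lambda_i-\lambda_l|:\lambda_i\ne\lambda_l\}>0.$$

**THEOREM 5.3.** *With $\delta_0$ in place of $\delta$, inequality (3.3) and Theorem 5.2 hold without assumption (1.2).*

*Proof.* Let $\Pi_+$, $\Pi_0$ and $\Pi_-$ be the spectral projectors of $E^*$ for the eigenvalues greater than, equal to and less than $\lambda_l$. Put $r=l-\operatorname{rank}\Pi_+$, so that $1\le r\le\operatorname{rank}\Pi_0$.

Fix $P\in\mathcal P$. The space $\operatorname{range}(P)\cap\ker\Pi_+$ has dimension at least $r$. Let $X$ be the orthogonal projector onto an $r$-dimensional subspace of it. Let $Y$ be the orthogonal projector onto an $r$-dimensional subspace of $\operatorname{range}(\Pi_0)$ containing $\operatorname{range}(\Pi_0X)$. Then $\Pi=\Pi_++Y$ is a dominant projector of $E^*$, so $\Pi\in\mathcal P^*$.

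By construction, $YX=Y\Pi_0X=\Pi_0X=X-\Pi_-X$. Since $P-X$ is positive semi-definite,

$$\langle Y,P\rangle\ge\langle Y,X\rangle=r-\langle\Pi_-,X\rangle\ge r-\langle\Pi_-,P\rangle.$$

Using (2.1), this inequality, (2.3) and (3.2) in turn, we find

$$\begin{aligned}
\tfrac12\|P-\Pi\|^2&=l-\langle\Pi_+,P\rangle-\langle Y,P\rangle\\
&\le\langle\Pi_+,I_m-P\rangle+\langle\Pi_-,P\rangle\\
&\le\langle E^*,\Pi-P\rangle/\delta_0=w(P)e(P)/\delta_0.
\end{aligned}$$

This gives the lower bound in (3.3). For $P\in\mathcal P^*$ it gives $P=\Pi$, so every solution is a dominant projector of $E^*$. The upper bound then follows from (2.2) and (3.2), applied with a solution nearest to $P$. The proof of Theorem 5.2 now applies unchanged. $\square$

Theorem 5.3 improves the superlinear rate of [18] to a quadratic one and allows inexact steps. We have not found this statement in the literature. For the objective values of the exact iteration, the Newton interpretation [12] and the strong semismoothness of eigenvalues [14] suggest another, less elementary, route.

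## 6. Conclusions.

The error in the trace ratio is comparable to the squared distance from the solution set. This fact and one comparison between an iterate and a solution prove the quadratic convergence theorem of Zhang, Liao and Ng under both of their error criteria. The estimates hold at every step and from every starting point. When the gap condition fails, the objective error and the distance to the solution set still converge quadratically to zero.
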